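# Optimal Multitask Coactive Learning with Unknown Shared Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

In multitask coactive learning, $M$ experts with linear preferences over $D$ features correct the solutions of one learner. The main theorem of Goetschalckx, Fern and Tadepalli bounds their total effort over $T$ iterations by $O(\sqrt{MT})$, however similar the experts are. Let $d_k$ be the smallest radius such that all preference vectors lie within that radius of some $k$-dimensional affine subspace. We construct a deterministic learner whose total effort, for every $T$, is at most of order

$$\sqrt D+\sum_{k\ge0}d_k\Big(\sqrt D+\frac{M}{\sqrt{k+1}}\Big).$$

The learner knows neither the subspaces nor the radii, and the bound is optimal up to an absolute constant for every sequence of radii. A similar guarantee holds for all groups of experts at once, which gives the optimal rate for unknown clusters. The results concern expert effort only, and we do not give an efficient implementation.

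## 1 Introduction

A coactive learner [Shivaswamy and Joachims, 2012] proposes solutions and learns from the corrections an expert makes. For example, a system that drafts staff schedules can infer a manager's priorities from the shifts that the manager swaps. When many managers use the system, they may nearly agree, differ along a few common trade-offs, or fall into a few types. The system does not know in advance which is the case.

This multitask setting was introduced in [Goetschalckx *et al.*, 2015]. Theorem 3 of that paper bounds the average effort of their MCL algorithm by $O(\frac R\kappa\sqrt{M/T})$, where $R$ bounds the features and $\kappa$ is the utility gained per unit of effort. The bound lets the total effort grow without limit, and it does not improve when experts are similar.

Our main contribution, Theorem 2, replaces it by a bound of order $1/T$ whose coefficient adapts optimally to the shape of the population. One learner attains all of the following rates, and Theorem 3 shows that none can be improved. Here $M,D\ge2$, $0<\delta\le1$ and $0\le\varepsilon\le1$.

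| Population | Optimal total effort, in units of $R/\kappa$ |
|---|---|
| All inner products at least $1-\delta$ | $\Theta(\sqrt D+M\sqrt{\delta D})$ |
| Within $\varepsilon$ of an unknown affine subspace of dimension $1\le K<\min(M,D)$ | $\Theta(K\sqrt D+M\sqrt K+\varepsilon M\sqrt D)$ |
| $K\le\min(M,D)$ unknown clusters, each as in the first row | $\Theta(K\sqrt D+M\ln K+M\sqrt{\delta D})$ |

In the second row, the population pays $K\sqrt D$ once to find the subspace. Each expert then pays only the price of a $K$-dimensional problem, plus a term for the approximation error.

## 2 Related Work

For a single expert, the strongest results come from online inverse optimization, also called contextual recommendation. The total regret was reduced from $O(D\log T)$ [Gollapudi *et al.*, 2021] to $O(D)$ [Cai *et al.*, 2026] and then to the optimal $O(\sqrt D)$ [Sakaue, 2026a], which can be attained efficiently [Gupta *et al.*, 2026; Zhou, 2026]. Independent copies of the efficient learners give total effort $O(M\sqrt D)$. In online multitask learning, bounds of order $\sqrt{(1+\delta M)T}$ are known [Cavallanti *et al.*, 2010; Cesa-Bianchi *et al.*, 2021]. Shared subspaces [Argyriou *et al.*, 2008] and unknown task clusters [Abernethy *et al.*, 2007] are standard models under other kinds of feedback.

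The closest result is that of [Sakaue, 2026b], which bounds the regret by a mean width of a known convex set of utility vectors. Applied to MCL's representation with $\delta$ known, it yields the upper bound in the first row of the table. We do not claim that special case as new.

The other rows cannot follow from any guarantee that extends to the convex hull of the possible populations. Consider the populations in which each expert has preference $c$ or $-c$ for an unknown unit vector $c$. Their hull contains every population with $\|u_i\|\le M^{-1/2}$. Indeed, for random signs $\sigma_i$ and $c_\sigma=\sum_j\sigma_ju_j$, we have $u_i=\mathbb E\,\sigma_ic_\sigma$ and $\mathbb E\|c_\sigma\|\le1$. The sign tests of Section 6 therefore force effort $\sqrt{MD}$ on the hull, whereas our bound for the class itself is $O(\sqrt D+M)$. The covering bound of [Dewasurendra, 2026] does allow nonconvex classes, but it scales with the number of parameters, here $K(M+D)$.

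Our proof uses several earlier ideas. Matrix weights on polynomial features at many scales are due to [Sakaue, 2026a]. We use the feature space of [Bargmann, 1961], a trace supermartingale as in [Tropp, 2011], and von Neumann entropy as a complexity measure, as in [Aaronson *et al.*, 2018]. Deriving a learner from an offset martingale inequality follows [Rakhlin and Sridharan, 2014; Foster *et al.*, 2018]. We combine learners as specialists [Freund *et al.*, 1997] with the Prod update [Cesa-Bianchi *et al.*, 2007], and rescale their feedback, as is also done in [Sakaue, 2026b]. The new steps are an inequality for nonlinear parameterizations (Lemma 2) and a scale-dependent factorization of the population (Theorem 1).

## 3 Problem Statement and Notation

Problem-solution pairs have features $\phi(x,y)\in\mathbb R^D$ with $\|\phi(x,y)\|\le R$. Expert $i\in\{1,\dots,M\}$ has an unknown unit preference vector $u_i$.

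In iteration $t$, expert $a(t)$ poses a problem $x_t$. The learner chooses $w_t$ and returns $y_t=\texttt{solve}(x_t,w_t)\in\arg\max_y w_t\cdot\phi(x_t,y)$. The expert replies with $y_t'$ at cost $C_t\ge0$. With $\Delta_t=\phi(x_t,y'_t)-\phi(x_t,y_t)$, the model gives

$$w_t\cdot\Delta_t\le0,\qquad u_{a(t)}\cdot\Delta_t\ge\kappa C_t. \tag{1}$$

The learner sees $a(t)$ and $y_t'$, but not $C_t$. Our upper bounds use only (1), and allow an adversarial order of experts.

A *group* is a nonempty set $S$ of experts. Let $\delta_S=1-\min_{i,j\in S}u_i\cdot u_j$, and define

$$d_k(S)=\min_{\dim F\le k}\ \max_{i\in S}\operatorname{dist}(u_i,F),\qquad 
W(S)=\sqrt D+\sum_{k\ge0}d_k(S)\Big(\sqrt D+\frac{|S|}{\sqrt{k+1}}\Big),$$

where $F$ ranges over affine subspaces. We have $d_k(S)\le\min(1,\sqrt{2\delta_S})$, and $d_k(S)=0$ for $k\ge\min(|S|-1,D)$. Hence

$$W(S)\le\sqrt D\,\big(1+5|S|\sqrt{\delta_S}\big). \tag{2}$$

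The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

## 4 Groupwise Coactive Learner

The Groupwise Coactive Learner (GCL) averages the proposals of finitely many *base learners*. Each belongs to a group and is active only when a member of that group poses the problem. It then proposes $m_t$ with $\|m_t\|\le2$, and receives a vector $v_t$ with $\|v_t\|\le1$ and a number $b_t$.

A base learner has *budget* $\Gamma$ at the population $U=(u_i)_{i\in S}$ if every input sequence of length at most $T$ satisfies

$$\sum_t(u_{a(t)}-m_t)\cdot v_t\le\Gamma+\frac12\sum_t|u_{a(t)}\cdot v_t-b_t|. \tag{3}$$

**Algorithm 1** Groupwise Coactive Learner

Give each base learner $A$ its initial weight $\pi_A$, and repeat:

1. Receive a problem $x$ and an expert $i$. Collect the proposals $m_A$ of the active base learners.
2. Set $w=\sum_A\pi_Am_A/\sum_A\pi_A$, summing over the active learners.
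3. Return $\texttt{solve}(x,w)$, observe $\Delta$, and set $v=\Delta/(8R)$.
4. For each active $A$, let $q_A=(m_A-w)\cdot v$. Multiply $\pi_A$ by $1+q_A/2$, and send $A$ the pair $(1-q_A/2)\,(v,\ w\cdot v)$.

For each group $S$, put $n=|S|$, $L=\lceil\log_2n\rceil+1$ and $\epsilon_j=2^{2-j}$, so that $1<n\epsilon_L\le2$. The group has two kinds of base learners.

**`gradient`**$(k)$, for $0\le k\le L$, has initial weight $\binom Mn^{-2}2^{-k}$. Like MCL, it proposes $c_0+c_i$ to expert $i$. It runs projected gradient ascent on the gains $(c_0+c_{a(t)})\cdot v_t$, with step $2^k/\sqrt t$ on its $t$-th input. Its domain is given by $\|c_0\|^2+\sum_i\|c_i\|^2\le4^k$ and $\|c_0+c_i\|\le1$. The domain has diameter at most $2^{k+1}$ and the gradients have norm at most $\sqrt2$. The standard regret bound [Zinkevich, 2003] gives budget $2^{k+2}\sqrt T$ at every population represented in the domain.

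**`subspace`**$(K_1,\dots,K_L)$, for integers $0\le K_1\le\dots\le K_L\le D$, has initial weight $\binom Mn^{-2}\exp(-n\sum_j\epsilon_j\sqrt{K_j})$. It is designed for the compact class $\mathcal U$ of populations with $\|u_i\|\le1$ and

$$u_i=c+\sum_{j=1}^LB_j\beta_{ij},\qquad\|c\|\le2,\quad\|\beta_{ij}\|\le\epsilon_j, \tag{4}$$

where each $B_j$ is an unknown $D\times K_j$ matrix with orthonormal columns.

To define its proposals, let $\ell_{i,v,b}(U)=u_i\cdot v-\frac12|u_i\cdot v-b|$. A *tree* is a finite rooted tree with all leaves at the same depth, possibly zero. Each internal node names an expert in $S$. Its outgoing edges carry a probability distribution with positive weights and pairs $(v,b)$, where $\|v\|\le1$ and $v$ has mean zero. A random path from the root produces a sequence $(a(t),v_t,b_t)$. For bounded $F:\mathcal U\to\mathbb R$, set

$$\mathcal V(F)=\sup_{\text{trees}}\ \mathbb E\sup_{U\in\mathcal U}\Big[F(U)+\sum_t\ell_{a(t),v_t,b_t}(U)\Big].$$

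The learner keeps the sum $F$ of the functions $\ell$ for its past inputs. To expert $i$ it proposes a vector $m$ such that

$$\mathcal V(F+\ell_{i,v,b})\le\mathcal V(F)+m\cdot v\quad\text{for all }\|v\|\le1,\ b\in\mathbb R. \tag{5}$$

Theorem 1 shows that such a vector exists.

## 5 Average Cost Bounds

We first reduce the effort of GCL to the budgets of its base learners. We then bound the budget of **`subspace`** and derive the general result.

### 5.1 Combining Base Learners

**Lemma 1.** *Suppose a base learner for $S$ has initial weight $\pi$ and budget $\Gamma$ at the true population. Then*

$$\sum_{t\le T:\,a(t)\in S}C_t\le\frac{32R}{\kappa}\Big(\Gamma+2\ln\frac{34}\pi\Big).$$

*Proof.* Since $\sum_{K\ge1}e^{-z\sqrt K}\le2/z^2$ for $z>0$, the factors $\exp(-n\sum_j\epsilon_j\sqrt{K_j})$ sum to at most $\prod_j(1+2/(n\epsilon_j)^2)\le e^{8/3}<15$. The factors $2^{-k}$ sum to at most 2, and $\sum_S\binom M{|S|}^{-2}\le2$. So the total initial weight is at most 34. The total never changes, because $\sum_A\pi_Aq_A=0$ over the active learners.

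Consider the iterations in which the given learner is active, and let $q_t\in[-1,1]$ be its value of $q_A$. Using $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$, its final weight shows that

$$\sum_t(q_t-q_t^2/2)\le2\ln(34/\pi).$$

Let $r_t=(u_{a(t)}-w_t)\cdot\Delta_t/(8R)$. By (1), $r_t\ge\kappa C_t/(8R)\ge0$. For the inputs sent by GCL, (3) reads

$$\sum_t(1-q_t/2)(r_t-q_t)\le\Gamma+\frac12\sum_t(1-q_t/2)\,r_t .$$

Since $1-q_t/2\ge1/2$, we get $\frac14\sum_tr_t\le\Gamma+\sum_t(q_t-q_t^2/2)$, and the claim follows. □

### 5.2 An Entropy Inequality

Fix a tree. Suppose $h_t(\vartheta)$ depends on the first $t$ edges and on a parameter $\vartheta$. We write $\overline{h_t}(\vartheta)$ for its average over the $t$-th edge, with $\vartheta$ and the earlier edges held fixed.

Let $Z$ have independent standard complex Gaussian coordinates, with $\mathbb E|Z_j|^2=1$. For an entire function $f$, let $\|f\|_\vartheta^2=\mathbb E|f(\vartheta+Z)|^2$. Let

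$$G(z)=(1+z)\ln(1+z)-z\ln z$$

be the largest entropy of a distribution on the nonnegative integers with mean $z$. It is increasing and concave, and $G(z)\lesssim\min(z^{9/10},z^{1/10})$.

**Lemma 2.** *Let $\theta\in\mathbb R^N$ be any function of the leaf. Suppose its coordinates are split into blocks, where block $l$ has $N_l$ coordinates whose mean square is always at most $\nu_l$. Let $f_t,g_t$ be entire functions on $\mathbb C^N$, real on $\mathbb R^N$, that are determined by the first $t$ edges. Put*

$$h_t=f_tg_t,\qquad V_t(\vartheta)=f_t(\vartheta)^2\|g_t\|_\vartheta^2+g_t(\vartheta)^2\|f_t\|_\vartheta^2 .$$

*Then for every $\lambda>0$,*

$$\mathbb E\sum_t(h_t-\overline{h_t})(\theta)\le\frac1\lambda\sum_lN_lG(\nu_l)+2\lambda\,\mathbb E\sum_t(V_t+\overline{V_t})(\theta).$$

*Proof.* **Features.** For $\vartheta\in\mathbb R^N$, define the unit vector

$$\varphi_\vartheta=e^{-\|\vartheta\|^2/2}\big(\vartheta^{\mathbf k}/\sqrt{\mathbf k!}\big)_{\mathbf k\in\mathbb N^N}.$$

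Then $\langle\varphi_\vartheta,\varphi_{\vartheta'}\rangle=e^{-\|\vartheta-\vartheta'\|^2/2}$. This kernel is strictly positive definite, so the vectors for the finitely many values of $\theta$ are linearly independent. On their span $\mathcal E$, define the linear map $\Lambda_f$ by $\Lambda_f\varphi_\vartheta=f(\vartheta)\varphi_\vartheta$. We claim that

$$\|\Lambda_f^\top\varphi_\vartheta\|\le\|f\|_\vartheta. \tag{6}$$

Expand $f(\vartheta+z)=\sum_{\mathbf k}\hat f_{\mathbf k}z^{\mathbf k}/\sqrt{\mathbf k!}$. These monomials are orthonormal under the law of $Z$, so $\|\hat f\|=\|f\|_\vartheta$. For $p=\sum_{\vartheta'}p_{\vartheta'}\varphi_{\vartheta'}\in\mathcal E$,

$$\langle\Lambda_fp,\varphi_\vartheta\rangle=\sum_{\vartheta'}p_{\vartheta'}f(\vartheta')e^{-\|\vartheta'-\vartheta\|^2/2}=\Big\langle\hat f,\sum_{\vartheta'}p_{\vartheta'}\varphi_{\vartheta'-\vartheta}\Big\rangle .$$

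The last sum has norm $\|p\|$, since the kernel is translation invariant. This proves (6).

Set $X_t=\frac12(\Lambda_{f_t}^\top\Lambda_{g_t}+\Lambda_{g_t}^\top\Lambda_{f_t})$ and $Y_t=\lambda(X_t-\overline{X_t})$. Then $\langle\varphi_\vartheta,X_t\varphi_\vartheta\rangle=h_t(\vartheta)$, and (6) gives $\|X_t\varphi_\vartheta\|^2\le V_t(\vartheta)/2$. By Jensen's inequality,

$$\big\langle\varphi_\vartheta,(Y_t^2+\overline{Y_t^2})\varphi_\vartheta\big\rangle\le2\lambda^2(V_t+\overline{V_t})(\vartheta). \tag{7}$$

**A supermartingale.** The operator $\varrho=\mathbb E\,\varphi_\theta\varphi_\theta^\top$ is positive definite on $\mathcal E$ and has trace one. Let

$$\Sigma_0=\ln\varrho,\qquad\Sigma_t=\Sigma_{t-1}+Y_t-Y_t^2-\overline{Y_t^2}.$$

For all real $z$ we have $e^{z-z^2}\le1+z+z^2$. For $z\ge-1/2$ this follows from the bound used in Lemma 1, and otherwise the left side is below $3/4$ while the right side is not. The Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric matrices now gives

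$$\overline{\operatorname{tr}e^{\Sigma_t}}\le\operatorname{tr}\Big[e^{\Sigma_{t-1}-\overline{Y_t^2}}\big(I+\overline{Y_t^2}\big)\Big]\le\operatorname{tr}e^{\Sigma_{t-1}}.$$

The second step is the tangent inequality for the convex function $\operatorname{tr}\exp$. The final matrix $\Sigma$ therefore satisfies

$$\mathbb E\langle\varphi_\theta,\Sigma\varphi_\theta\rangle\le\mathbb E\ln\operatorname{tr}e^{\Sigma}\le\ln\mathbb E\operatorname{tr}e^\Sigma\le0 .$$

Together with (7), this proves the lemma with $-\operatorname{tr}\varrho\ln\varrho$ in place of $\sum_lN_lG(\nu_l)$.

**Entropy.** Let $\varrho$ have eigenvalues $\varrho_j$ and orthonormal eigenvectors $\psi_j$, and put $p(\mathbf k)=\sum_j\varrho_j\psi_j(\mathbf k)^2$. We have $\sum_j\psi_j(\mathbf k)^2\le1$ and $\sum_{\mathbf k}\psi_j(\mathbf k)^2=1$. Concavity of $-z\ln z$ then shows that $-\operatorname{tr}\varrho\ln\varrho$ is at most the entropy of $p$.

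Also $p(\mathbf k)=\mathbb E\,\varphi_\theta(\mathbf k)^2$, which is a mixture of product Poisson distributions whose $j$-th coordinate has mean $\mathbb E\theta_j^2$. Its entropy is at most $\sum_jG(\mathbb E\theta_j^2)\le\sum_lN_lG(\nu_l)$. □

The error term $V_t$ vanishes wherever $f_t$ and $g_t$ both vanish. This is what removes the dependence on $T$. The lemma does not require linearity in $\theta$, so it applies to the products in (4).

### 5.3 `subspace`

**Theorem 1.** *The learner* **`subspace`**$(K_1,\dots,K_L)$ *is well defined. For every $T$ and every $U\in\mathcal U$, it has budget*

$$\mathcal V(0)\lesssim\sqrt D+\sum_{j=1}^L\epsilon_j\big(K_j\sqrt D+n\sqrt{K_j}\big). \tag{8}$$

*Proof.* Fix a tree. At each leaf, choose a population maximizing $\sum_t\ell_{a(t),v_t,b_t}$ and a representation (4) of it. We apply Lemma 2 at every scale $s>0$ and integrate over $s$. Levels with $K_j=0$ are omitted.

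**Step 1: parameters at scale $s$.** Define

$$P_j=\frac{s\sqrt D}{\epsilon_j},\quad Q_j=\frac{s\sqrt{K_j}}{\epsilon_j},\quad\chi(z)=\min(z^2,z^{3/5}),\quad\omega(z)=\min(z,1/z)^{1/5},$$

$$\sigma_j=\frac{\chi(P_j)}{\sqrt D},\qquad\tau_j=\frac{\epsilon_j\chi(Q_j)}{\sqrt{K_j}},\qquad\eta_j=\frac{\epsilon_jP_j^{9/10}}{\sqrt D}.$$

Call level $j$ *factored* if $P_j\le D/K_j$, or equivalently $Q_j^2\le P_j$. The vector $\theta$ consists of the following blocks.

| Block | Included | Size | Mean square at most |
|---|---|---|---|
| $c/s$ | always | $D$ | $4/(Ds^2)$ |
| $B_j/\sigma_j$ | $j$ factored | $K_jD$ | $\chi(P_j)^{-2}$ |
| $(\beta_{ij}/\tau_j)_{i\in S}$ | $j$ factored | $nK_j$ | $\chi(Q_j)^{-2}$ |
| $(B_j\beta_{ij}/\eta_j)_{i\in S}$ | $j$ not factored | $nD$ | $P_j^{-9/5}$ |

By (4), $u_i=u_i(\theta)$ for a real polynomial map of degree at most two that does not depend on the leaf.

Let $H(s)=\sum_lN_lG(\nu_l)$ for these blocks. The bound on $G$ shows that $\int_0^\infty G(4z^{-2})\,dz$ and $\int_0^\infty G(\chi(z)^{-2})\,dz$ are finite. After a change of variables, the first three rows contribute $O(\sqrt D)$, $O(\epsilon_jK_j\sqrt D)$ and $O(\epsilon_jn\sqrt{K_j})$ to $\int H$. The last row contributes at most a constant times

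$$nD\,\frac{\epsilon_j}{\sqrt D}\int_{D/K_j}^\infty z^{-3/2}\,dz=2\epsilon_jn\sqrt{K_j}.$$

So $\int_0^\infty H(s)\,ds$ is at most a constant times the right side of (8).

**Step 2: the perturbation has size $O(s)$.** Fix a value of $\theta$, any expert $i$ and any $\|v\|\le1$. Let $\xi=(u_i(\theta+Z)-u_i(\theta))\cdot v$, with the dot product extended bilinearly. We show that

$$\mathbb E\,e^{\mu\operatorname{Im}\xi}\le e^{13}\quad\text{for }\mu=\pm1/(2s). \tag{9}$$

The variable $\xi$ is a sum of independent terms, one for $c$ and one for each level. For a fixed complex vector $p$, we have $\mathbb Ee^{\mu\operatorname{Im}(p\cdot Z)}=e^{\mu^2\|p\|^2/4}$. Thus $c$ contributes a factor of at most $e^{\mu^2s^2}$. An unfactored level has $P_j>1$ and contributes at most $e^{\mu^2\eta_j^2}=e^{\mu^2s^2\omega(P_j)}$.

For a factored level, $\chi(Q_j)^2\le Q_j^{6/5}\le P_j^{3/5}$. Hence

$$\tau_j^2\le s^2\omega(Q_j),\qquad\sigma_j^2\epsilon_j^2\le s^2\omega(P_j),\qquad K_j\sigma_j^2\tau_j^2=s^2\frac{\chi(P_j)^2\chi(Q_j)^2}{P_j^2}\le s^2\omega(P_j).$$

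In particular $\mu^2\sigma_j^2\tau_j^2\le1/4$. The term for this level is

$$\sigma_j\,\zeta\cdot\beta_{ij}+\tau_j(B_j^\top v+\sigma_j\zeta)\cdot\zeta',$$

where $\zeta,\zeta'\in\mathbb C^{K_j}$ have independent complex Gaussian coordinates of variances $\|v\|^2$ and $1$. We integrate over $\zeta'$, use $\|B_j^\top v+\sigma_j\zeta\|^2\le2+2\sigma_j^2\|\zeta\|^2$, and apply Cauchy–Schwarz in $\zeta$. The factor for this level is then at most

$$e^{\mu^2\tau_j^2/2}\,e^{\mu^2\sigma_j^2\epsilon_j^2/2}\,(1-\mu^2\sigma_j^2\tau_j^2)^{-K_j/2}\le e^{\mu^2s^2(\omega(Q_j)+2\omega(P_j))}.$$

Both $P_j$ and $Q_j$ at least double from one level to the next. So $\sum_j\omega(P_j)$ and $\sum_j\omega(Q_j)$ are each at most $2/(1-2^{-1/5})<16$. The product of all factors is at most $e^{49/4}$, which proves (9).

**Step 3: integrating over scales.** Let $z_t(\vartheta)=(u_{a(t)}(\vartheta)\cdot v_t-b_t)/(4s)$, and apply Lemma 2 with

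$$f_t=\sin z_t,\qquad g_t=\frac4{\ln2}(1-\cos z_t)-\frac2\pi\sin z_t .$$

Both $|\sin z|^2$ and $|\cos z|^2$ are at most $\cosh(2\operatorname{Im}z)$. By (9), $V_t\le c_1(f_t^2+g_t^2)$ on every edge and at every value of $\theta$, for an absolute constant $c_1$.

We have $z_t(\theta)=r_t/(4s)$, where $r_t=u_{a(t)}\cdot v_t-b_t$ does not depend on $s$. The classical integrals

$$\int_0^\infty\frac{\sin^2z}{z^2}dz=\int_0^\infty\frac{(1-\cos z)^2}{z^2}dz=\frac\pi2,\qquad\int_0^\infty\frac{\sin z\,(1-\cos z)}{z^2}dz=\ln2$$

give, for an absolute constant $c_2$,

$$\int_0^\infty h_t(\theta)\,ds=r_t-\tfrac14|r_t|,\qquad\int_0^\infty(f_t^2+g_t^2)(\theta)\,ds\le c_2|r_t|.$$

Take $\lambda=1/(8c_1c_2)$ and integrate the inequality of Lemma 2. All expectations over the tree are finite sums, so

$$\mathbb E\sum_t\Big(r_t-\overline{r_t}-\tfrac14|r_t|+\tfrac14\overline{|r_t|}\Big)\le\frac1\lambda\int_0^\infty H(s)\,ds+\frac14\,\mathbb E\sum_t\Big(|r_t|+\overline{|r_t|}\Big).$$

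The terms $\overline{|r_t|}$ cancel. The expert $a(t)$ is determined before the $t$-th edge and $\overline{v_t}=0$, so $r_t-\overline{r_t}=u_{a(t)}\cdot v_t-(b_t-\overline{b_t})$. The last bracket has expectation zero. Therefore $\mathbb E\sum_t\ell_{a(t),v_t,b_t}(U)\le\lambda^{-1}\int H$, and Step 1 gives (8).

**Step 4: the learner.** We have $\sup F\le\mathcal V(F)\le\sup F+\mathcal V(0)<\infty$. Fix $F$ and $i$. For $\|p\|\le1$, let $\Psi(p)$ be the supremum of $\mathbb E\,\mathcal V(F+\ell_{i,v,b})$ over finitely supported distributions of pairs $(v,b)$ with $\mathbb Ev=p$. This function is finite and concave.

A distribution with $\mathbb Ev=0$ can be placed at a new root, with a nearly optimal tree below each edge. Shorter branches are padded with the pair $(0,0)$. This shows that $\Psi(0)\le\mathcal V(F)$. Any supergradient $m$ of $\Psi$ at $0$ therefore satisfies (5).

Since $\ell_{i,v,0}\ge-3/2$, inequality (5) gives $m\cdot v\ge-3/2$ for all unit $v$, so $\|m\|\le3/2$. Summing (5) over the inputs yields

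$$\sum_t\ell_{a(t),v_t,b_t}(U)\le\mathcal V(0)+\sum_tm_t\cdot v_t,$$

which is (3). □

### 5.4 General Case

**Theorem 2.** *GCL, given only $M$, $D$ and $R$, satisfies for every $T\ge1$ and every group $S$*

$$\frac1T\sum_{t\le T:\,a(t)\in S}C_t\lesssim\frac R{\kappa T}\left(\min\Big\{W(S),\ \sqrt{(1+\delta_S|S|)\,T}\Big\}+\ln\binom M{|S|}\right).$$

*For the group of all experts, the logarithmic term is zero.*

*Proof.* For each $k$, fix an affine subspace attaining $d_k=d_k(S)$. For $0\le j<L$, let $k_j$ be the least $k$ with $d_k\le2^{-j}$, and let $u_i^j$ be the projection of $u_i$ on the corresponding subspace. Put $u_i^L=u_i$. Since $k_0=0$, all $u_i^0$ equal one point $c$, and $\|c\|\le2$.

The differences $u_i^j-u_i^{j-1}$ have norm at most $\epsilon_j$. For $j<L$ they vanish if $k_j=0$, and otherwise they span at most $k_j+k_{j-1}+1\le3k_j$ dimensions. So (4) holds with

$$K_j=\min(3k_j,n,D)\quad(j<L),\qquad K_L=\min(n,D).$$

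Level $L$ adds at most $4\sqrt D$ to the sum in (8). For the other levels we use

$$k_j=\sum_{k\ge0}\mathbf 1[d_k>2^{-j}],\qquad\sqrt{k_j}\le\sum_{k\ge0}\frac{\mathbf 1[d_k>2^{-j}]}{\sqrt{k+1}},\qquad\sum_j\epsilon_j\mathbf 1[d_k>2^{-j}]\le8d_k .$$

The right side of (8) is thus at most $24W(S)$. The same quantity bounds the exponent $n\sum_j\epsilon_j\sqrt{K_j}$ in this learner's initial weight. Lemma 1 gives the first bound in the minimum.

For the second, let $c_0$ be the preference of one member of $S$ and let $c_i=u_i-c_0$. This representation has squared norm at most $1+2\delta_S(n-1)\le4^L$. Apply Lemma 1 to **`gradient`**$(k)$ for the least $k$ with $4^k\ge1+2\delta_S(n-1)$. □

Since $\delta_S\le2$, Theorem 2 implies MCL's bound up to a constant at every horizon. Taking $S=\{i\}$ shows that no single expert ever spends more than $O(\frac R\kappa(\sqrt D+\ln M))$, whatever the others prefer.

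The upper bounds in the table follow as well. The first row is (2). For the second, use $d_k\le1$ when $k<K$ and $d_k\le\varepsilon$ otherwise. For the third, sum Theorem 2 over clusters of sizes $n_1,\dots,n_K$, using (2) and, for $K\ge2$,

$$\sum_l\ln\binom M{n_l}\le\sum_ln_l\ln\frac{eM}{n_l}\le M(1+\ln K)\le3M\ln K .$$

## 6 Lower Bounds

The following bounds apply to all learners, including randomized ones that do not use `solve`. They hold in the arrival model of [Goetschalckx *et al.*, 2015].

**Theorem 3.** *Let $M,D\ge2$, let experts arrive independently from a distribution with full support, and let $T$ be sufficiently large. For every learner:*

*(a) Let $J=\min(M-1,D)$ and $1\ge\bar d_0\ge\dots\ge\bar d_{J-1}\ge0$. Some instance with $d_k\le\bar d_k$ for all $k<J$ has*

$$\mathbb E\,\frac1T\sum_{t=1}^TC_t\gtrsim\frac R{\kappa T}\Big(\sqrt D+\sum_{k<J}\bar d_k\Big(\sqrt D+\frac M{\sqrt{k+1}}\Big)\Big).$$

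*(b) Let $1\le K\le\min(M,D)$ and $0<\delta\le1$. Some instance whose experts split into at most $K$ groups with $\delta_S\le\delta$ has*

$$\mathbb E\,\frac1T\sum_{t=1}^TC_t\gtrsim\frac R{\kappa T}\big(K\sqrt D+M\sqrt{\delta D}+M\ln K\big).$$

*Proof.* It suffices to force each of the three terms separately, using a random population. Every problem has two solutions. If the learner picks the worse one, the expert replaces it at cost $u_{a(t)}\cdot\Delta_t/\kappa$. We measure costs in units of $R/\kappa$.

Each construction addresses a fixed finite sequence of experts. While waiting for the next one, we pose problems with zero features. For large $T$ the sequence is completed with probability at least $1/2$, independently of the population. We condition on such a sequence of arrivals.

Let $e_l$ be the standard basis. A *sign test*, the usual single-expert construction [Shivaswamy and Joachims, 2012; Sakaue, 2026a], offers the features $\pm Re_l$. If the sign of $u_i\cdot e_l$ is a fresh fair coin, its expected cost is $|u_i\cdot e_l|$. All signs below are independent.

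**Part (a).** Giving all experts the same vector in $\{\pm D^{-1/2}\}^D$ forces cost $\sqrt D$.

Next, give expert $k\le J$ the vector

$$\sqrt{1-\gamma^2}\,e_D+\frac\gamma{\sqrt{D-1}}\sum_{l<D}\pm e_l \tag{10}$$

with $\gamma=\bar d_{k-1}/2$, and give the others $e_D$. Then $\|u_k-e_D\|\le\bar d_{k-1}$, so the affine hull of $e_D,u_1,\dots,u_k$ shows that $d_k\le\bar d_k$. Sign tests cost $\frac12\sqrt{D-1}\sum_{k<J}\bar d_k$.

Finally, let $J'=\min(J,D-1)$. Put $\gamma_k=\bar d_{k-1}-\bar d_k$ for $1\le k<J'$ and $\gamma_{J'}=\bar d_{J'-1}$. Define

$$p=\sum_{k=1}^{J'}\gamma_k\frac{e_1+\dots+e_k}{\sqrt k},\qquad u_i=\sqrt{1-\|p\|^2}\,e_D+\sum_{l<D}\pm p_le_l .$$

By the triangle inequality, the coordinates of $p$ after the first $k$ have norm at most $\bar d_k$. Hence $\|p\|\le1$ and $d_k\le\bar d_k$. Sign tests cost

$$M\sum_lp_l=M\sum_{k<J'}\bar d_k\big(\sqrt{k+1}-\sqrt k\big)\ge\frac M4\sum_{k<J}\frac{\bar d_k}{\sqrt{k+1}} .$$

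**Part (b).** Give $K$ experts independent vectors in $\{\pm D^{-1/2}\}^D$, and let the others copy the first. This forces $K\sqrt D$. Giving every expert a vector (10) with $\gamma=\sqrt{\delta/2}$ makes one admissible group and forces $M\sqrt{\delta(D-1)/2}$.

For the last term, assume $K\ge2$ and let $h=\lfloor\log_2K\rfloor$. For each expert, run an independent knockout tournament on the coordinates $1,\dots,2^h$. A fair coin at each match decides whether its left or right entrant advances. If coordinate $l$ wins $h_l$ matches, let $u_i$ be the normalization of $\sum_l\gamma^{h-h_l}e_l$ for a small $\gamma>0$.

The expert strictly prefers the winner of each match. As $\gamma\to0$, the vector $u_i$ tends to the champion's basis vector. For small enough $\gamma$, experts with the same champion therefore form an admissible group, and an error in a match involving the champion costs at least $1/2$.

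Present the matches round by round, offering $Re_l$ and $Re_{l'}$ when $l$ meets $l'$. The learner has seen only earlier coins, so it errs with probability $1/2$. Whether this match's winner becomes champion depends only on later coins, and is independent of the error. The champion plays $h$ matches, so each expert's expected cost is at least $h/4$. □

## 7 Conclusions

For every prescribed sequence of radii $d_k$, the optimal total effort in multitask coactive learning is determined up to an absolute constant. GCL attains it without knowing the radii or the subspaces, and it also attains the optimal rate for up to $\min(M,D)$ unknown clusters.

The constants are large, and the **`subspace`** learners are defined through a value function that we do not know how to compute efficiently. GCL therefore establishes what is achievable rather than replacing MCL in practice. It remains open whether the subspace and cluster rates can be attained in polynomial time, and what the exact rates are at short horizons.
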